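# One Third, One Half, Two Thirds: Asymptotically Sharp Thrust Ceilings for Readiness Barriers with Identical Rotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A readiness barrier uses one inequality on wrench-rate authority to keep every rotor of an overactuated multirotor away from standstill and saturation. We determine how much collective thrust such an inequality can certify. We assume $n$ identical rotors that contribute equally to the collective, and let $n$ grow at fixed wrench dimension. A test that reads only the authority ellipsoid confines the collective to $1/3\pm O(n^{-1/2})$ of its maximum. A log-determinant floor that varies with the wrench and rejects every stopped or saturated state reaches at most $1/2+O(\log n/n)$; beyond that, maximizing readiness itself saturates rotors. A wrench-dependent floor on any monotone ellipsoid metric reaches at most $2/3+O(1/n)$, even if only one component of its certified set has to be safe. On symmetric airframes, smooth barriers approach all three constants. A wrench-dependent floor on the wrench-rate zonotope removes the ceiling and certifies any compact collective range in $(0,1)$.

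## I. Introduction

A multirotor with more rotors than controlled wrench components can use its redundancy for more than saving effort [2]. One use is to preserve the ability to change the wrench quickly. In the tradition of manipulability [3], Franchi [4] measures this ability by an ellipsoid of wrench rates. A rotor contributes nothing to it when stopped or saturated, and contributes most at one third of its maximum thrust.

Silano [1] turns the ellipsoid into a control barrier function [5]. Losing a rotor lowers its log-determinant by a known gap. A floor placed inside that gap therefore excludes both kinds of collapse without any per-rotor constraint. The method has been extended to sampled, delayed commands [6] and to tilting rotors [7]. Both extensions keep a constant floor on the log-determinant, although [7] notes that the ellipsoid only approximates the zonotope of available rates.

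Some missions admit no such floor [1]. One could respond by changing the metric, scheduling the floor on the wrench, using only one component of the certified set, or replacing the ellipsoid by the zonotope. To our knowledge, the limits of these remedies have not been determined. We show that they are set by three points on the authority curve of one rotor: its maximum, the point whose tangent passes through saturation, and its inflection.

**Contributions.** For identical rotors that share the collective equally, we prove the following.

*(i) Fixed certificates:* no test on the ellipsoid, and no monotone test on the zonotope, certifies a collective range wider than $O(n^{-1/2})$ (Theorem 3).

*(ii) Greedy saturation:* at collective $c$, every nonsingular readiness maximizer saturates at least $(2c-1)n-O(\log n)$ rotors (Theorem 5). Maximizers on the domain boundary were observed numerically for small systems in [4].

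*(iii) Scheduled certificates:* no monotone ellipsoid metric gets past $2/3+O(1/n)$ (Theorem 6).

*(iv) Constructions:* scheduled barriers for the filter of [1] approach $1/2$ and $2/3$, using the log-determinant on symmetric airframes. With the zonotope they approach full thrust (Theorem 8).

Several ideas are borrowed. Our vertex count is the one behind Shapley–Folkman bounds [8], and Theorem 3 uses a total-sensitivity argument [9]. The tangent and inflection points play the roles of the binodal and spinodal in phase separation [10].

## II. Modeling and Notation

We use the nondimensional model of [1]. Rotor $i$ obeys $\dot v_i=-v_i|v_i|+\tau_i$ with $|\tau_i|\le1$, and produces thrust $u_i=v_i|v_i|$. The wrench is $w=Au\in\mathbb R^m$, where $A$ has columns $a_1,\dots,a_n$. We work in the closed positive orthant, $u\in Q:=[0,1]^n$. A state in $\partial Q$ has a stopped or saturated rotor and is called *collapsed*. Two assumptions hold throughout.

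**A1:** the rotors are identical, $\operatorname{rank}A=m$, and $n>m$.

**A2:** some $q\in\mathbb R^m$ satisfies $q^\top a_i=1$ for all $i$.

A2 holds when all rotor axes are parallel or share a cant angle. It makes the *collective* $c(u):=\frac1n\sum_iu_i$ a function of the wrench. Note that $c$ is a fraction of maximum thrust, whereas [1] normalizes by the sweet spot. As in [1], a design is *symmetric* if all leverages $a_i^\top(AA^\top)^{-1}a_i$ equal $m/n$.

Rotor $i$ can change its thrust in either direction at rate $2\sqrt{\psi(u_i)}$, where $\psi(x):=x(1-x)^2$. Dropping the factor $2$, the wrench rates available symmetrically form the zonotope

$$\mathcal Z(u)=\Big\{\sum_i\xi_i\sqrt{\psi(u_i)}\,a_i:\ \|\xi\|_\infty\le1\Big\}.$$

Replacing $\|\xi\|_\infty$ by $\|\xi\|_2$ gives the authority ellipsoid. Its Gram matrix and readiness level are

$$D(u)=\sum_i\psi(u_i)a_ia_i^\top,\qquad L(u)=\ln\det D(u).$$

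Inclusion of ellipsoids is the Loewner order on $D$. We often use the exact expansion

$$\psi(x)=\psi(z)+\psi'(z)(x-z)+(x-z)^2(x+2z-2),\tag{1}$$

where $\psi'(z)=(1-z)(1-3z)$. The fraction of its peak authority that a rotor has lost is

$$d(x):=1-\tfrac{27}{4}\psi(x)=\tfrac14(3x-1)^2(4-3x).\tag{2}$$

The *sweet spot* is $u^\star=\frac13\mathbf 1$, and $u^{(k)}$ denotes $u^\star$ with rotor $k$ stopped.

An *ellipsoid certificate* is a set $\mathcal C\subseteq Q$ of one of two kinds.

- It is *fixed* if membership depends only on $D(u)$.
- It is *scheduled* if membership depends only on $(D(u),Au)$.

A fixed certificate is *monotone* if $u\in\mathcal C$ and $D(u')\succeq D(u)$ imply $u'\in\mathcal C$. For a scheduled one we require this only when $Au'=Au$. *Zonotope certificates* are defined in the same way, with $\mathcal Z(u)$ and set inclusion. No regularity is assumed.

A certificate is *strict* if it contains no collapsed state. A state $u\in\mathcal C$ is *fenced* if no continuous path in $\mathcal C$ joins it to a collapsed state. Every state of a strict certificate is fenced. The certificate of [1] is fixed, monotone, and strict.

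## III. Theory and Barrier Construction

Put

$$N:=\tfrac12m(m+3),\qquad E:=N+2m+11m\log_2(6n).$$

A certificate $\{h\ge0\}$ *covers* an interval $I$ if $h$ is smooth on the open cube and, for every $c\in I$, the state $c\mathbf 1$ is fenced and has $h>0$.

**Theorem 1 (Thrust Ceilings).** *Assume A1–A2.*

*(i) A state fenced by a fixed ellipsoid certificate, or by a fixed monotone zonotope certificate, has $|c-\frac13|<\frac23\sqrt{N/n}$.*

*(ii) A state in a strict certificate $\{L(u)\ge\bar\ell(Au)\}$, with $\bar\ell$ any real function, has $c\le\frac12+\frac{E}{2n}$. On symmetric designs, every compact interval in $(0,\frac12)$ is covered by such a certificate.*

*(iii) A state fenced by a monotone scheduled ellipsoid certificate has $c<\frac23+\frac{N}{3n}$. Every compact interval in $(0,\frac23)$ is covered by such a certificate, which on symmetric designs can be a scheduled floor on $L$.*

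*(iv) Every compact interval in $(0,1)$ is covered by a strict monotone scheduled zonotope certificate.*

Sections III-A to III-C prove the upper bounds. Section III-D gives the constructions.

### A. Fixed certificates and the loss budget

**Lemma 2 (Vertex Count).** *Let $g_1,\dots,g_n$ lie in a real vector space of dimension $K\ge1$. If $x\in[0,1]^n$ and $\sum_ix_i\ge K$, then some $x'\in[0,1]^n$ has a coordinate equal to $1$ and satisfies $\sum_ix_i'g_i=\sum_ix_ig_i$.*

*Proof.* The points of $[0,1]^n$ satisfying the equation form a nonempty polytope. Take a vertex $x'$ maximizing $\sum_ix_i'$. At most $K$ of its coordinates lie in $(0,1)$. If none equaled $1$, its sum would be below $K$, contradicting maximality. ∎

**Theorem 3 (Loss Budget).** *Assume A1–A2. Let $u$ be fenced by a fixed certificate $\mathcal C$, and put $\Sigma=\sum_id(u_i)$. Then:*

*(a) $\Sigma<n\big(1-(1-m/n)^{1/m}\big)$ if $\mathcal C$ is a constant floor on $L$;*

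*(b) $\Sigma<m$ if $\mathcal C$ is a monotone ellipsoid certificate;*

*(c) $\Sigma<2m$ if $\mathcal C$ is a monotone zonotope certificate;*

*(d) $\Sigma<m(m+1)/2$ if $\mathcal C$ is any ellipsoid certificate.*

*Proof.* We may assume $\Sigma>0$ and choose wrench coordinates with $AA^\top=I$. Write $d_i=d(u_i)$ and $M=\sum_id_ia_ia_i^\top$, so that $\frac{27}4D(u)=I-M$.

Along a segment toward $u^\star$, every $\psi(u_i)$ is nondecreasing. A fixed monotone certificate is therefore star-shaped about $u^\star$. Since $u$ is fenced, in cases (a)–(c) no $u^{(k)}$ belongs to $\mathcal C$.

(a) Let $\lambda=\min_k\|a_k\|^2\in(0,m/n]$. We have $L(u)>L(u^{(k)})$ for every $k$. The arithmetic–geometric mean inequality gives

$$1-\lambda<\det(I-M)\le(1-\operatorname{tr}M/m)^m\le(1-\lambda\Sigma/m)^m.$$

Hence $\Sigma<m\big(1-(1-\lambda)^{1/m}\big)/\lambda$. The numerator is convex and vanishes at $0$, so this bound is nondecreasing in $\lambda$. Set $\lambda=m/n$.

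(b) Since $D(u)\not\preceq D(u^{(k)})$, some $y_k$ has $y_k^\top My_k<(a_k^\top y_k)^2$. Let $V=\operatorname{span}\{a_i:d_i>0\}$. When $d_k>0$, projecting $y_k$ onto $V$ changes neither side, so take $y_k\in V$.

Let $(f_j)$ be an $M$-orthonormal basis of $V$. Cauchy–Schwarz gives

$$(a_k^\top y_k)^2\le(y_k^\top My_k)\sum_j(a_k^\top f_j)^2,$$

so $\sum_j(a_k^\top f_j)^2>1$. Multiplying by $d_k$ and summing yields $\Sigma<\sum_jf_j^\top Mf_j\le m$.

(c) Put $\epsilon_i=1-\sqrt{1-d_i}\ge d_i/2$ and $\nu(y)=\sum_i\epsilon_i|a_i^\top y|$, which is a norm on $V$. Since $\mathcal Z(u)\not\subseteq\mathcal Z(u^{(k)})$, comparing support functions gives $y_k$ with $\nu(y_k)<|a_k^\top y_k|$. When $\epsilon_k>0$ we may again take $y_k\in V$.

Auerbach's lemma [11] states that a finite-dimensional normed space has a basis of unit vectors in which every coordinate of a vector is at most its norm in absolute value. For such a basis $(f_j)$ of $(V,\nu)$,

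$$|a_k^\top y_k|\le\nu(y_k)\sum_j|a_k^\top f_j|,$$

so $\sum_j|a_k^\top f_j|>1$. Multiplying by $\epsilon_k$ and summing gives $\Sigma/2\le\sum_k\epsilon_k<\sum_j\nu(f_j)\le m$.

(d) Suppose $\Sigma\ge m(m+1)/2$. Lemma 2 with $g_i=a_ia_i^\top$ gives losses $d'\in[0,1]^n$ with the same $M$ and some $d_k'=1$. The function $d$ maps each of $[0,\frac13]$ and $[\frac13,1]$ homeomorphically onto $[0,1]$. The segment from $(d_i)$ to $(d_i')$ therefore lifts to a path from $u$ to a collapsed state. Along it $D$ is constant, so $u$ is not fenced. ∎

By (2), $\Sigma\ge\frac94\|u-u^\star\|^2$. The budgets in (c) and (d) are at most $N$, so

$$\sqrt n\,\big|c-\tfrac13\big|\le\|u-u^\star\|<\tfrac23\sqrt N.\tag{3}$$

This proves Theorem 1(i).

The budget in (a) tends to $1$ as $n$ grows. The barrier of [1] thus lets the whole vehicle give up about one rotor's worth of authority. The best monotone ellipsoid metric allows $m$.

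**Corollary 4 (Best Fixed Metric).** *On a symmetric design satisfying A1–A2, the state $c\mathbf 1$ can be fenced by a constant floor on $L$ iff $d(c)<1-(1-m/n)^{1/m}$. It can be fenced by a fixed monotone ellipsoid certificate iff $d(c)<m/n$, and a floor on $\lambda_{\min}\big((AA^\top)^{-1}D\big)$ then suffices.*

*Proof.* Necessity is Theorem 3(a),(b). For sufficiency, take $AA^\top=I$. A state with rotor $k$ collapsed has $\frac{27}4D\preceq I-a_ka_k^\top$. The determinant and the smallest eigenvalue of $I-a_ka_k^\top$ both equal $1-m/n$. At $c\mathbf 1$ the corresponding values are $(1-d(c))^m$ and $1-d(c)$. Place the floor in between. ∎

The half-widths of the two ranges are asymptotic to $\sqrt{4/(27n)}$ and $\sqrt{4m/(27n)}$. So the order in Theorem 1(i) is exact, and the best monotone change of ellipsoid metric gains a factor $\sqrt m$ in the limit.

### B. Greedy saturation above half thrust

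A strict floor on $L$ can admit a wrench only if the readiness maximizers on its fiber are uncollapsed. With many rotors, this fails just above half thrust.

**Theorem 5 (Greedy Saturation).** *Assume A1–A2. Let $u$ maximize $L$ over $\{u'\in Q:Au'=Au\}$, with $D(u)\succ0$. Then at least $(2c(u)-1)n-E$ rotors are saturated. The same holds for a maximizer over signed thrusts in $[-1,1]^n$, with $\psi(|u_i|)$ in $D$.*

*Proof.* From A2 we use only $|q^\top a_i|=1$. In the signed case we may therefore flip columns so that $u\ge0$, which does not decrease $\sum_iu_i$. It suffices to prove

$$\sum_{i:\ 1/2<u_i<1}(2u_i-1)\le E.\tag{4}$$

*Step 1: rotors above the inflection.* Suppose more than $N$ rotors lie in $(\frac23,1)$. The pairs $(a_i,\psi'(u_i)a_ia_i^\top)$ lie in a space of dimension $N$, so they have a nonzero linear dependence $\xi$ supported on these rotors. For small $t\ne0$, the state $u+t\xi$ lies in the fiber. By (1),

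$$D(u+t\xi)-D(u)=\sum_it^2\xi_i^2(3u_i-2+t\xi_i)a_ia_i^\top.$$

This matrix is positive semidefinite and nonzero, so $L$ increases, a contradiction. These rotors thus contribute at most $N$ to (4).

*Step 2: grouping the other rotors.* Let $H=\{i:\frac12<u_i\le\frac23\}$, and choose wrench coordinates with $D(u)=I$. For $i\in H$ put

$$s_i=1-u_i,\qquad p_i=s_ia_i,\qquad\beta_i=\|p_i\|^2.$$

Since $\psi(u_i)a_ia_i^\top=u_ip_ip_i^\top$,

$$\sum_{i\in H}p_ip_i^\top\preceq2I,\qquad\beta_i\le2,\qquad\sum_{i\in H}\beta_i\le2m.\tag{5}$$

Also $\|q\|^2=q^\top Dq=\sum_i\psi(u_i)\le4n/27$. Together with $\|q\|\|a_i\|\ge1$ and $s_i\ge\frac13$, this gives $\beta_i\ge3/(4n)$. Hence $H$ splits into at most $\log_2(6n)$ classes, in each of which the $\beta_i$ differ by at most a factor $2$.

Fix a class $J$. Let $\Pi$ be the orthogonal projector of $\mathbb R^J$ onto the row space of $[p_i]_{i\in J}$. Put $\mu_k=\Pi_{kk}$, so that $\sum_{k\in J}\mu_k\le m$. We claim that

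$$2u_k-1\le11\mu_k+\beta_k\qquad(k\in J).\tag{6}$$

Summing (6) over all classes, and using (5) and Step 1, proves (4).

*Step 3: saturating rotor $k$.* Since $2u_k-1\le\frac13$, we may assume $11\mu_k+\beta_k<\frac13$. Let $e_k$ be the $k$th coordinate vector and put $\xi=(\Pi e_k-e_k)/(1-\mu_k)$. Then

$$\xi_k=-1,\qquad\sum_{i\in J}\xi_ip_i=0,\qquad\sum_{i\ne k}\xi_i^2=\frac{\mu_k}{1-\mu_k}\le1.1\mu_k<1.$$

In particular, $\kappa:=\sum_{i\ne k}\xi_i^2\beta_i\le2.2\mu_k\beta_k$.

Set $u_i'=u_i-s_i\xi_i$ on $J$ and leave the other rotors unchanged. Then $u'\in Q$ and $Au'=Au$. By (1), $X:=D(u')-I=\sum_{i\in J}\varphi_ip_ip_i^\top$, where

$$\varphi_i=(3u_i-1)\xi_i+\xi_i^2(3u_i-2-s_i\xi_i).$$

The coordinates in $J$ are interior, so $L$ is stationary at $u$ in the direction $u'-u$. This reads $\sum_i(3u_i-1)\xi_i\beta_i=0$. The factor $3u_i-2-s_i\xi_i$ equals $2u_k-1$ for $i=k$ and is at least $-1$ otherwise. Hence

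$$\operatorname{tr}X\ge(2u_k-1)\beta_k-\kappa.$$

Next, $\varphi_k=-u_k$ and $|\varphi_i|\le|\xi_i|$. For the latter, note that $\varphi_i/\xi_i$ is affine in $u_i$ when $\xi_i\ne0$. It equals $(1-\xi_i-\xi_i^2)/2$ at $u_i=\frac12$ and $1-\xi_i^2/3$ at $u_i=\frac23$, and both lie in $[-1,1]$. Using $2\varphi_i\varphi_j\le\varphi_i^2+\varphi_j^2$ and (5),

$$\Big\|\sum_{i\ne k}\varphi_ip_ip_i^\top\Big\|_F^2\le\sum_{i\ne k}\varphi_i^2\sum_{j\in J}(p_i^\top p_j)^2\le2\kappa.$$

Therefore $\|X\|_F^2\le2u_k^2\beta_k^2+4\kappa\le\beta_k^2+4\kappa<\frac19$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac13$, maximality of $u$ gives

$$0\ge\ln\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2\ge\beta_k\big(2u_k-1-11\mu_k-\beta_k\big).$$

This is (6). ∎

If a strict certificate $\{L\ge\bar\ell(Au)\}$ contains a state, it contains a maximizer on the same fiber. That maximizer has the same collective and no saturated rotor, so $(2c-1)n\le E$. This is the upper bound in Theorem 1(ii).

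### C. The inflection ceiling

Between $1/2$ and $2/3$, the curve $\psi$ is still concave. A dip in authority can then separate the operating state from the saturated states that outperform it. Past the inflection this protection is lost.

**Theorem 6 (Lossless Path to Saturation).** *Assume A1–A2. If $u\in(0,1)^n$ and $\sum_i\max(3u_i-2,0)\ge N$, then a straight segment in $Q$ joins $u$ to a state with a saturated rotor. Along it the wrench is constant and $D\succeq D(u)$.*

*Proof.* On $H=\{i:u_i>\frac23\}$ put

$$x_i=\frac{3u_i-2}{2u_i-1}\in[3u_i-2,1),\qquad g_i=(2u_i-1)\big(a_i,\ \psi'(u_i)a_ia_i^\top\big).$$

Take $x'$ from Lemma 2 with $K=N$. For $i\in H$ define

$$u_i'=u_i+(2u_i-1)(x_i'-x_i)=2-2u_i+(2u_i-1)x_i',$$

and leave the other rotors unchanged. Then $u_i'\in[2-2u_i,1]$ on $H$, and some $u_k'=1$.

Every point $\tilde u$ of the segment from $u$ to $u'$ satisfies

$$A\tilde u=Au,\qquad\sum_i\psi'(u_i)(\tilde u_i-u_i)a_ia_i^\top=0.$$

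It also has $\tilde u_i\ge2-2u_i$ on $H$. By (1),

$$D(\tilde u)-D(u)=\sum_{i\in H}(\tilde u_i-u_i)^2(\tilde u_i+2u_i-2)a_ia_i^\top\succeq0.\qquad∎$$

A monotone scheduled ellipsoid certificate containing $u$ contains this whole segment. A fenced state therefore has $n(3c-2)<N$, which is the upper bound in Theorem 1(iii).

**Remark 7 (One half depends on the metric).** Theorem 1(ii) does not extend to all strict monotone certificates on all airframes. Fix $c\in(0,\frac23)$ and $n\ge5$, and put $\delta=2-3c$. Take $a_i=(1,t_i,t_i^2,t_i^4)$ with $t_i=R^i$ and $R>(2n/\delta)^{3/2}$.

Suppose $c\mathbf 1+\xi\in Q$, $\xi\ne0$, $A\xi=0$, and $D(c\mathbf 1+\xi)\succeq D(c\mathbf 1)$. The third diagonal entry and (1) give $\sum_i\xi_i^2(\xi_i-\delta)t_i^4\ge0$. So there is a last index $k$ with $\xi_k>\delta/2$, and $\frac\delta2\xi_i^2t_i^4\le nt_k^4$ for $i>k$. Together with $|\xi_i|\le1$ for $i<k$, this gives $|\xi_i|t_i\le\sqrt{2n/\delta}\,t_k/R$ for all $i\ne k$. Hence $\sum_i\xi_it_i>0$, contradicting $A\xi=0$. Thus $\{c\mathbf 1\}$ is a strict monotone scheduled ellipsoid certificate.

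### D. Barriers that approach the ceilings

Let $(\chi,\Gamma,\bar x)$ be one of

$$(\psi,\tfrac12,1),\qquad(\psi,\tfrac23,\tfrac23),\qquad(\sqrt\psi,1,1).\tag{7}$$

In each case $\chi''<0$ on $(0,\Gamma)$. For $z\in(0,\Gamma)$, the tangent gap $\gamma_z(x):=\chi(z)+\chi'(z)(x-z)-\chi(x)$ satisfies

$$\gamma_z(x)>0\qquad\text{for }x\in[0,\bar x]\setminus\{z\}.\tag{8}$$

For $\psi$ this follows from (1), because $2-2z>\bar x$. For $\sqrt{\psi(x)}=x^{1/2}-x^{3/2}$ it follows from strict concavity.

Take $B=\mathbf 1^\top$ to schedule on the collective, or $B=A$ to schedule on the whole wrench. Call $z\in(0,\Gamma)^n$ *balanced* if $(\chi'(z_i))_i=B^\top y$ for some $y$. By A2, the state $c\mathbf 1$ is balanced for every $c\in(0,\Gamma)$.

**Theorem 8 (Scheduled Barrier and Forward Invariance).** *Assume A1–A2, and let $\mathcal K$ be a compact set of balanced states. Let $F$ be continuous on $Q$ and smooth in its interior, with $F(u)\le\sum_i\chi(u_i)$ and equality on $\mathcal K$. Then there is a smooth positive function $\bar\ell$ such that*

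$$h(u)=F(u)-\bar\ell(Bu)$$

*is a positive constant on $\mathcal K$ and is negative on the boundary of $[0,\bar x]^n$.*

*The set $\mathcal C_0=\{u\in[0,\bar x]^n:h\ge0\}$ is compact, and its states are fenced by $\{h\ge0\}$. For any $\alpha>0$, the barrier row $\dot h\ge-\alpha h$ is strictly feasible on $\mathcal C_0$ within the torque limits. Every trajectory that starts in $\mathcal C_0$ and obeys the row stays there.*

*Proof.* The admissible multipliers $y$ form an open convex set, on which $z_i=(\chi')^{-1}((B^\top y)_i)$ is smooth. The map $y\mapsto Bz$ has Jacobian $B\operatorname{diag}(1/\chi''(z_i))B^\top\prec0$. It is therefore injective, and a diffeomorphism onto an open set $\Omega$.

For $\omega\in\Omega$, let $z(\omega)$ be the balanced state with $Bz=\omega$, and put $G(\omega)=\sum_i\chi(z_i(\omega))\in(0,n)$. If $Bu=\omega$, then $\sum_i\chi'(z_i)(u_i-z_i)=y^\top B(u-z)=0$. Hence

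$$G(\omega)-\sum_i\chi(u_i)=\sum_i\gamma_{z_i(\omega)}(u_i).\tag{9}$$

Choose a smooth cutoff $\theta$ with values in $[0,1]$, equal to $1$ on $B\mathcal K$, and with compact support $\Omega'\subset\Omega$. By (8) and compactness, some $\eta>0$ is smaller than $G$, $\gamma_{z_i}(0)$, and $\gamma_{z_i}(\bar x)$ throughout $\Omega'$, for all $i$. Define

$$\bar\ell=\theta\,(G-\eta)+(1-\theta)\,n.$$

Then $h=\eta$ on $\mathcal K$. Let $u$ lie on the boundary of $[0,\bar x]^n$. If $Bu\notin\Omega'$, then $h(u)\le\sum_i\chi(u_i)-n<0$. Otherwise $\bar\ell\ge G-\eta$, and (8)–(9) give $h(u)\le\eta-\sum_i\gamma_{z_i}(u_i)<0$.

By Sard's theorem, we may add a constant in $(0,\eta)$ to $\bar\ell$ so that $0$ is a regular value of $h$ in the open cube. Both sign properties survive. So $\mathcal C_0$ is a compact subset of $(0,\bar x)^n$, and any path from it to $\partial Q$ meets $\{h<0\}$.

On $\mathcal C_0$, the achievable thrust rates $\dot u$ contain a neighborhood of $0$. The row is strictly satisfied by $\dot u=0$ where $h>0$, and by a small positive multiple of $\nabla h$ where $h=0$. A trajectory obeying the row has $h(t)\ge e^{-\alpha t}h(0)\ge0$ while it is in $(0,\bar x)^n$. It therefore never reaches the boundary of that cube. ∎

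The function $h$ can replace the barrier in the quadratic program of [1], whose wrench slack is unconstrained. Since $h$ is constant on $\mathcal K$, the row does not slow any motion within $\mathcal K$.

*Proof of the constructions in Theorem 1.* Given a compact interval $I\subset(0,\Gamma)$, take $B=\mathbf 1^\top$ and $\mathcal K=\{c\mathbf 1:c\in I\}$. By A2,

$$\sum_i\psi(u_i)=q^\top D(u)q,\qquad\sum_i\sqrt{\psi(u_i)}=\max_{x\in\mathcal Z(u)}q^\top x.$$

These are monotone functions of the ellipsoid and the zonotope, respectively. With $F=\sum_i\chi(u_i)$, the second and third triples in (7) give (iii) and (iv). The certificate is strict whenever $\bar x=1$.

On a symmetric design, the arithmetic–geometric mean inequality gives

$$F(u):=n\left(\frac{\det D(u)}{\det AA^\top}\right)^{1/m}\le\frac nm\operatorname{tr}\big((AA^\top)^{-1}D(u)\big)=\sum_i\psi(u_i),$$

with equality at uniform states. A positive floor on this $F$ is a floor on $L$. The first two triples now give the remaining claims in (ii) and (iii). ∎

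Scheduling also enlarges the certified set in the moment directions.

**Corollary 9 (Certified Wrench Volume).** *Fix an airframe satisfying A1–A2 and repeat each rotor $r$ times. For every certificate in Theorem 1(i), the fenced states produce an $O(r^{-m/2})$ fraction of the attainable wrench volume. Strict monotone scheduled ellipsoid certificates achieve a positive fraction independent of $r$.*

*Proof.* Repetition multiplies $AA^\top$ by $r$ and dilates the attainable set by $r$. By (3), the fenced wrenches of a fixed certificate lie in an ellipsoid of volume $O(r^{m/2})$, out of a total of order $r^m$.

Now take $B=A$, the first triple in (7), and a closed ball in $\Omega$. The balanced states over that ball remain balanced after repetition, and their wrenches are multiplied by $r$. Apply Theorem 8 with $F=\sum_i\psi(u_i)$. ∎

## IV. Case Study

The error terms in Theorem 1 are large for small vehicles. The following exact calculations show the same effects at small $n$.

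*1) Fixed floors on rings.* Take $n$ even and $a_i=(1,\cos\frac{2\pi i}n,\sin\frac{2\pi i}n,(-1)^i)$. These designs are symmetric, and $n=6$ is the hexarotor of [1] up to a change of wrench coordinates. Corollary 4 gives the following ranges of uniform states that can be fenced, rounded to two digits.

| $n$ | Constant floor on $L$ | Best fixed monotone ellipsoid certificate |
|---|---|---|
| 6 | 0.16–0.55 | 0.06–0.74 |
| 12 | 0.22–0.46 | 0.13–0.59 |
| 24 | 0.26–0.42 | 0.19–0.51 |

On each ring, a scheduled floor on $L$ covers any compact range in $(0,\frac23)$, and a scheduled zonotope floor covers any compact range in $(0,1)$.

*2) Saturation that the ellipsoid cannot see.* On the twelve-rotor ring, run rotors $3,6,9,12$ at $c+2t$ and the others at $c-t$. These four rotors carry one third of both $\sum_ia_i$ and $AA^\top$. So the wrench does not depend on $t$, and (1) gives

$$D=\big(\psi(c)+2t^2(3c-2+t)\big)AA^\top.$$

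Take $c=\frac35$ and $t=\frac15$. Twelve rotors at $60\%$ thrust then have the same wrench and the same ellipsoid as four saturated rotors and eight at $40\%$. For $c\ge\frac23$, the ellipsoid grows all the way to saturation.

*3) Exact ceilings on stacked designs.* A design is *stacked* if its columns are $m$ independent vectors, each repeated $r\ge2$ times.

**Proposition 10 (Exact Ceilings).** *On a stacked design satisfying A1–A2, the supremum of $c$ over states fenced by monotone scheduled ellipsoid certificates is $\frac23$. Over strict ones it is $r/(2r-1)=n/(2n-m)$, and floors on $L$ approach this value.*

*Proof.* The wrench fixes the mean thrust of each stack. The matrix $D$ is increasing in the stack sums $S=\sum\psi(u_i)$, and $\det D$ is proportional to their product. By (1),

$$\psi(z+t)+\psi(z-t)=2\psi(z)+2t^2(3z-2).\tag{10}$$

If $c\ge\frac23$, some stack has two rotors whose midpoint is at least $\frac23$. Spreading them until one saturates never decreases $S$, so the state is not fenced. Theorem 1(iii) gives the matching lower bound.

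Next, maximize $S$ on one stack with mean $\bar u\in[\frac12,1)$. A maximizer has no stopped rotor, since $\psi'(0)>\psi'(x)$ for $x\in(0,1]$. By (10), two unequal unsaturated rotors must have midpoint $\frac23$, and can then be spread to saturation at constant $S$. So every maximizer reduces to one with $j$ saturated rotors and the others equal. Here $j\ge1$ unless the original maximizer was uniform.

Such a state has value $r(1-\bar u)s_j(1-s_j)$, where $s_j=r(1-\bar u)/(r-j)$ increases with $j$ and $s_0\le\frac12$. Thus $j=0$ is strictly best iff $s_0+s_1>1$, that is, iff $\bar u<r/(2r-1)$.

For $\frac12\le c<r/(2r-1)$, the state $c\mathbf 1$ is therefore the unique maximizer of $L$ on its fiber. A floor equal to $L(c\mathbf 1)$ at that wrench, and above $L(u^\star)$ elsewhere, is strict. For $c\ge r/(2r-1)$, some stack has mean at least $c$. It can be replaced by a maximizer with a saturated rotor, keeping the wrench and not decreasing $D$. No strict monotone certificate contains such a state. ∎

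The value $2/3$ is thus exact already at $n=2m$. Stacked designs are symmetric and $n/(2n-m)\ge\frac12+\frac m{4n}$, so the error term in Theorem 1(ii) has the right order in $n$ up to the logarithm.

## V. Conclusion

For many identical rotors sharing the collective, a fixed ellipsoid certificate can exclude collapse only near one third of maximum thrust. Scheduling a log-determinant floor raises this limit to one half on symmetric airframes. Accepting a single safe component raises it to two thirds, which no monotone ellipsoid metric exceeds asymptotically. Scheduling combined with the zonotope approaches full thrust, and among monotone certificates neither change does so alone.

*Scope and limitations.* The results use the quadratic-drag model, the symmetric acceleration capacity, and A1–A2. The upper bounds concern certificates that infer the state of the rotors from authority and wrench. They do not restrict filters with explicit per-rotor constraints. The constant in $E$ is not optimized, and Theorem 5 becomes informative only at hundreds of rotors when $m=4$. The scheduled barriers guarantee an authority level that varies with the wrench, and they are analyzed in continuous time without delay or parameter error. Whether the logarithm in Theorem 5 is necessary remains open.

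## References

[1] G. Silano, "Readiness barrier functions: Forward-invariant control authority for overactuated multirotor allocation," arXiv:2608.16335, 2026.

[2] T. A. Johansen and T. I. Fossen, "Control allocation—A survey," *Automatica*, vol. 49, no. 5, 2013.

[3] T. Yoshikawa, "Manipulability of robotic mechanisms," *Int. J. Robot. Res.*, vol. 4, no. 2, 1985.

[4] A. Franchi, "Drag-aware aerodynamic manipulability for torque-limited redundant multirotors: Aerodynamic promptness based on the symmetric acceleration capacity," arXiv:2603.07998, 2026.

[5] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[6] G. Silano, "Delay-certified readiness barriers for overactuated multirotor allocation without Lipschitz constants," arXiv:2611.03490, 2026.

[7] G. Silano and M. Saska, "Tilt as a certified resource: Preserving motor wrench-rate authority on articulated multirotors," arXiv:2609.21580, 2026.

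[8] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," arXiv:1410.4158, 2014.

[9] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2010.

[10] J. W. Cahn, "On spinodal decomposition," *Acta Metall.*, vol. 9, 1961.

[11] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*. Springer, 1977.
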